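\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lp}[theorem]{LP}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Additive Guarantee for\\ Group Fair Matchings with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items are to be assigned to platforms so that their total utility reaches a given threshold. Every platform pays a finite convex cost for its total load and another for its load from each group of items. For disjoint groups, the main theorem of Panda, Sharma, Louis and Nimbhorkar says that a feasible instance can be solved in polynomial time with an additive error of at most the largest marginal cost minus the smallest. We give a short proof of this theorem. Its only outside ingredient is that linear programs can be solved in polynomial time.

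The fractional arcs at a vertex of a flow relaxation form one cycle. We flip part of that cycle and price the resulting imbalance with one convexity inequality. This rounding differs from the one in the original preprint, which we show can exceed the stated bound. The same argument gives a bound for laminar groups. It implies the original laminar bound when the marginal group costs are nonnegative; without a sign assumption, that bound can be false.
\end{abstract}

\section{Introduction}

A common way to make an assignment of items to platforms fair is to limit how many members of each group a platform may receive. Panda, Sharma, Louis and Nimbhorkar~\cite{PSLN} replace such limits by convex costs, and ask for the cheapest assignment whose utility reaches a threshold. For disjoint groups, their main theorem promises a polynomial-time algorithm whose error is no more than the price of moving one item from a place of smallest marginal cost to a place of largest marginal cost.

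Their argument first proves an equivalence between optimal matchings and optimal flows. It then uses the integrality of the flow polytope and a description of its adjacent vertices~\cite{GS} to round a fractional flow to a neighboring integral one. This last step has a gap. The two integral flows on either side of the fractional one differ by a cycle, and that cycle may visit many platforms.

\textit{The aim of this note is to prove the theorem, with its original bound, by a shorter argument that works for cycles of any length.}

\paragraph{Our Contributions:}
The simplification comes from not asking the rounded vector to be a flow. If one unit of imbalance is allowed, we can round with no loss in either cost or utility. The imbalance then accounts for the error term.
\begin{itemize}
\item {\bf A short proof for disjoint groups:} The proof consists of two elementary lemmas and one computation (Section~\ref{sec:proofs}). It uses neither the equivalence of optima, nor the integrality theorem, nor the adjacency theorem. The cost functions need not be monotone.
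\item {\bf Laminar groups by the same proof:} Only the network changes. The resulting bound implies the laminar bound of~\cite{PSLN} when the marginal group costs are nonnegative.
\item {\bf A counterexample to the earlier rounding:} We give instances with $n$ items on which the theorem allows cost at most $4$, while the neighboring integral flow costs $n$.
\end{itemize}

\section{Our Problem and Results}

{\bf Convex Cost Matching with Utilities (CCMU):} The input contains a bipartite graph $G=(I,P,E)$ with $n$ items $I$, platforms $P$ and $E\ne\emptyset$. It also contains nonempty groups $I_1,\dots,I_\tau$ covering $I$, a utility $u_e$ for each edge, a threshold $\ell$, and convex functions $f_p$ and $f_p^j$ for $p\in P$ and $j\in[\tau]$. All data, including the values of these functions on $\{0,\dots,n\}$, are finite rationals of either sign. We write $N(p)$ for the set of neighbors of $p$.

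A \emph{matching} $M\subseteq E$ has at most one edge at each item. Its \emph{loads} are the number $\sigma_p$ of items assigned to $p$ and the number $\nu_p^j$ of those that lie in $I_j$. Its utility and cost are
\[
u(M)=\sum_{e\in M}u_e,\qquad \cC(M)=\sum_{p\in P}\Big(f_p(\sigma_p)+\sum_{j=1}^{\tau}f_p^j(\nu_p^j)\Big).
\]
An instance is \emph{feasible} if some matching has utility at least $\ell$, and $\OPT$ is the least cost of such a matching.

Put $\nabla f(k)=f(k)-f(k-1)$. For a convex $f$, these marginal costs are nondecreasing in $k$. At load zero, $\nabla f(0)$ may be any number that is at most $\nabla f(1)$. This covers the value $f(0)-f(-1)$ when $f$ is convex on a larger domain, as well as the choice $\nabla f(0)=\nabla f(1)$. Adding up the marginal costs between two loads gives
\begin{equation}\label{eq:convex}
f(\nu)\le f(\mu)+\nabla f(\nu)\,(\nu-\mu)\qquad\text{for all }\mu,\nu\in\{0,\dots,n\}.
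\end{equation}

\subsection{Results}

The following is the main theorem of~\cite{PSLN} (Theorem~2.2 there).

\begin{theorem}\label{thm:disjoint}
For feasible CCMU instances with disjoint groups, one can compute in polynomial time a matching $M$ with $u(M)\ge\ell$ and
\[
\cC(M)\le \OPT+\max_p\Big[\nabla f_p(\sigma_p)+\max_j\nabla f_p^j(\nu_p^j)\Big]-\min_p\Big[\nabla f_p(\sigma_p)+\min_j\nabla f_p^j(\nu_p^j)\Big],
\]
where $\sigma_p$ and $\nu_p^j$ are the loads of $M$.
\end{theorem}

Using the loads of $M$ gives a bound at least as strong as letting the maximum and minimum range over all possible loads.

The groups are \emph{laminar} if any two are disjoint or nested. They then form a forest under inclusion, with equal groups nested in any order. If every item lies in at most $d$ groups, the forest has at most $d$ levels. Let $K(j)$ consist of $j$ and its ancestors.

\begin{theorem}\label{thm:laminar}
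For feasible CCMU instances with laminar groups, one can compute in polynomial time a matching $M$ with $u(M)\ge \ell$ and
\[
\cC(M)\le\OPT+\max_{p,j}D_p^j-\min_{p,j}D_p^j,\qquad\text{where}\quad D_p^j=\nabla f_p(\sigma_p)+\sum_{j'\in K(j)}\nabla f_p^{j'}(\nu_p^{j'})
\]
is evaluated at the loads of $M$. If all the terms $\nabla f_p^j(\nu_p^j)$ are nonnegative, it follows that
\begin{equation}\label{eq:oldlaminar}
\cC(M)\le \OPT+\max_p\Big[\nabla f_p(\sigma_p)+\sum_{r=1}^d\max_{j_r}\nabla f_p^{j_r}(\nu_p^{j_r})\Big]-\min_p\Big[\nabla f_p(\sigma_p)+\min_j\nabla f_p^j(\nu_p^j)\Big],
\end{equation}
where $j_r$ ranges over the groups at level $r$.
\end{theorem}

Inequality~\eqref{eq:oldlaminar} is the bound in Theorem~2.3 of~\cite{PSLN}. Section~\ref{sec:laminar} shows that it needs a sign assumption. Our proof also recovers the exact result of~\cite{PSLN} for uniform utilities, with no divisibility condition on $\ell$.

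\begin{corollary}\label{cor:uniform}
For feasible CCMU instances with disjoint or laminar groups in which all edges have the same utility, an optimal matching can be computed in polynomial time.
\end{corollary}

\section{Related Work}

Matchings with hard group quotas are studied by Sankar, Louis, Nasre and Nimbhorkar~\cite{SLNN}. The convex model and the network below come from~\cite{PSLN}; we only remove one layer of the network. Encoding a convex cost by parallel arcs is a textbook device~\cite{AMO}. We know of no proof of Theorem~\ref{thm:disjoint} other than the argument in~\cite{PSLN}. Our statement numbers and our comments on that argument refer to the preprint of August 2025, and we have not examined the proofs in the conference version.

Our two lemmas rest on known ideas. It is standard that one side constraint adds one cycle to a basic flow; see, for example, Holzhauser, Krumke and Thielen~\cite{HKT}. The closest precedent for the rounding is the work of Berger, Bonifaci, Grandoni and Sch\"afer~\cite{BBGS} on budgeted matching. They flip part of an alternating cycle, and choose its starting point by applying their \emph{Gasoline Lemma} to Lagrangian weights. We borrow this idea and include its one-line proof. Grandoni and Zenklusen~\cite{GZ} extend it to two budgets, starting from a vertex of the relaxation. Santhini, Munagala, Nasre and Sankar~\cite{SMNS} use related partial flips for fair school assignment, at the price of violating capacities.

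What we add is the place where the cycle is cut, which makes the last step of the flip free, and the use of~\eqref{eq:convex} to price the imbalance. Together they give exactly the error term of Theorem~\ref{thm:disjoint}.

\section{Approximation Algorithm for Disjoint Groups}\label{sec:disjoint}

This section proves Theorem~\ref{thm:disjoint}. We solve a flow relaxation, round its solution to a $0/1$ vector that is balanced except at two nodes, and read a matching from that vector. Subtracting $f(0)$ from a cost function $f$ changes neither its marginal costs nor $\cC(M)-\OPT$. We therefore assume that all cost functions vanish at $0$.

\subsection{Network Construction}

{\bf Nodes:} The network has a source $s$, a sink $t$, the items, the platforms, and a \emph{group node} $p^j$ whenever $N(p)\cap I_j\neq\emptyset$. Group nodes and platforms are called \emph{load nodes}. Each load node $v$ has a parent, a cost function $f_v$, a degree $\Delta_v$ and, for a given matching, a load $\nu_v$:
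\[
\begin{array}{c|cccc}
v&\text{parent}&f_v&\Delta_v&\nu_v\\ \hline
p^j&p&f_p^j&|N(p)\cap I_j|&\nu_p^j\\
p&t&f_p&|N(p)|&\sigma_p
\end{array}
\]
Thus $\cC(M)=\sum_v f_v(\nu_v)$. For a group node $a=p^j$, let $R(a)=\{p^j,p\}$ be the set of load nodes on the route from $a$ to $t$.

\smallskip\noindent{\bf Arcs:} Every arc has capacity $1$, a cost $w$ and a utility $u$. There are two kinds.
\begin{enumerate}
\item \emph{Item arcs} have cost $0$. Each item $i$ has an arc $(s,i)$ of utility $0$. Each edge $(i,p)\in E$ with $i\in I_j$ gives an arc $(i,p^j)$ of utility $u_{ip}$.
\item \emph{Load arcs} have utility $0$. Each load node $v$ has $\Delta_v$ parallel arcs to its parent, with costs $\nabla f_v(1),\dots,\nabla f_v(\Delta_v)$.
\end{enumerate}
Note that \emph{arcs of different kinds meet only at group nodes}.

For a vector $x$ on the arcs, let $\partial x$ be the vector of inflow minus outflow at the nodes, and let $\one_v$ be the unit vector of node $v$. We use one relaxation for each matching size $k\in\{0,\dots,n\}$.

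\begin{lp}\label{lp}
\[
\min\ w\cdot x\qquad\text{subject to}\qquad \partial x=k(\one_t-\one_s),\qquad u\cdot x\ge\ell,\qquad 0\le x\le 1 .
\]
\end{lp}

Paths and cycles may use arcs in either direction, so two parallel arcs form a cycle. The \emph{vector} of a path or cycle is $+1$ on the arcs it traverses forwards, $-1$ on those it traverses backwards, and $0$ elsewhere. A cycle vector $z$ has $\partial z=0$. The vector $z$ of a path from $b$ to $a$ has $\partial z=\one_a-\one_b$.

\begin{lemma}\label{lem:cycle}
Let $x$ be a vertex of LP~\ref{lp} that is not integral. Then $u\cdot x=\ell$ and $x=y_0+\theta z$, where $0<\theta<1$, $z$ is a cycle vector with $u\cdot z>0$, and both $y_0$ and $y_0+z$ are $0/1$ vectors.
\end{lemma}

\begin{lemma}\label{lem:round}
Given an optimal vertex $x$ of LP~\ref{lp}, one can compute in polynomial time a $0/1$ vector $y$ and group nodes $a,b$, possibly equal, such that
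\[
u\cdot y\ge\ell,\qquad w\cdot y\le w\cdot x,\qquad \partial y=\partial x+\one_a-\one_b .
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Partial Cycle Rounding}\label{alg}
Solve LP~\ref{lp} for $k=0,\dots,n$, and keep a feasible $k$ with the smallest optimal value\;
Compute an optimal vertex $x$ for this $k$\;
Round $x$ to $y$ by Lemma~\ref{lem:round}\;
\Return $M=\{(i,p)\in E:\ y=1\text{ on the arc given by }(i,p)\}$\;
\end{algorithm}

\paragraph{Proof Sketch:} Start from $y_0$ and flip the cycle one piece at a time, cutting it at the group nodes. From a suitable starting point, the cost is at most $w\cdot x$ whenever the utility is below $\ell$. A piece that raises the utility does not change the cost, so the cost is still at most $w\cdot x$ when the utility first reaches $\ell$. At that moment the load arcs pay for the loads of $M$, except that one unit is charged to $b$ instead of $a$.

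\subsection{Detailed Proof of Correctness}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Since $\partial x$ is integral, no node meets exactly one fractional arc. Hence the set $F$ of fractional arcs of $x$ contains a cycle.

Let $z\neq0$ be any vector supported on $F$ with $\partial z=0$. For small $\varepsilon>0$, the points $x\pm\varepsilon z$ satisfy all constraints except possibly the utility constraint. They cannot both be feasible, because $x$ is a vertex. Therefore $u\cdot x=\ell$ and $u\cdot z\ne0$. It follows that $F$ contains only one cycle, since the vectors of two different cycles would have a nonzero linear combination of utility $0$.

Let $z$ now be the vector of this cycle, oriented so that $u\cdot z>0$. Increase $\theta$ from $0$ until some arc of the cycle becomes integral in $y_0=x-\theta z$. Then $0<\theta<1$ and $0\le y_0\le1$. The fractional arcs of $y_0$ contain no cycle and $\partial y_0$ is integral, so by the first paragraph there are none. Thus $y_0$ is $0$ where $z=1$ and $1$ where $z=-1$, and $y_0+z$ is also a $0/1$ vector.
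\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
If $x$ is integral, take $y=x$ and $a=b$. Otherwise write $x=y_0+\theta z$ as in Lemma~\ref{lem:cycle}. The point $y_0+z$ is feasible and $x$ is optimal, so $w\cdot z\ge0$. Put
\[
\lambda=\frac{w\cdot z}{u\cdot z}\ge0,\qquad c=w-\lambda u,\qquad\text{so that}\quad c\cdot z=0 .
\]

The cycle has an arc of nonzero utility, so it visits a group node. Cut it at every group node it visits, and let $z_1,\dots,z_r$ be the vectors of the pieces in cyclic order. Each piece consists of arcs of one kind, so
\begin{equation}\label{eq:pure}
u\cdot z_q=0\quad\text{or}\quad w\cdot z_q=0\qquad\text{for every }q .
\end{equation}
The numbers $c\cdot z_1,\dots,c\cdot z_r$ add up to $0$. Renumber the pieces cyclically, starting just after a largest partial sum of these numbers. Then all partial sums are at most $0$. (This is the Gasoline Lemma of~\cite{BBGS}.) Hence the $0/1$ vectors $y_q=y_0+z_1+\dots+z_q$ satisfy $c\cdot y_q\le c\cdot y_0=c\cdot x$. As $u\cdot x=\ell$, this says that
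\begin{equation}\label{eq:invariant}
w\cdot y_q\le w\cdot x+\lambda\,(u\cdot y_q-\ell)\qquad\text{for }0\le q\le r .
\end{equation}

We have $u\cdot y_0<\ell<u\cdot y_r$. Let $q\ge1$ be the first index with $u\cdot y_q\ge\ell$, and put $y=y_q$. Then $u\cdot z_q>0$, so $w\cdot z_q=0$ by~\eqref{eq:pure}. Applying~\eqref{eq:invariant} to $q-1$ gives
\[
w\cdot y=w\cdot y_{q-1}\le w\cdot x .
\]
Finally, the first $q$ pieces lead from a group node $b$ to a group node $a$, so $\partial y=\partial x+\one_a-\one_b$. The cycle is the set of fractional arcs of $x$, and finding $y$ takes a linear number of arithmetic operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disjoint}]
Route an optimal matching $M^*$ through the network, using the cheapest arcs out of each load node. This gives a feasible point of LP~\ref{lp} for $k=|M^*|$, and its cost telescopes to $\OPT$. So the vertex chosen by Algorithm~\ref{alg} has $w\cdot x\le\OPT$.

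Let $y,a,b$ be as in Lemma~\ref{lem:round}. Each item has one entering arc, and $y$ is balanced there. Hence $M$ is a matching, and $u(M)=u\cdot y\ge\ell$. For a load node $v$, let $\nu_v$ be its load in $M$ and $\mu_v$ its outflow in $y$. Any $\mu_v$ of the arcs leaving $v$ cost at least as much as the cheapest $\mu_v$ of them. Therefore
\[
\sum_v f_v(\mu_v)\le w\cdot y\le\OPT .
\]
Summing $\partial y$ over $v$ and its descendants among the load nodes gives
\[
\nu_v-\mu_v=[v\in R(a)]-[v\in R(b)],
\]
where a bracket is $1$ if its condition holds and $0$ otherwise. Now apply~\eqref{eq:convex} at every load node:
\begin{equation}\label{eq:final}
\cC(M)=\sum_v f_v(\nu_v)\le\sum_v f_v(\mu_v)+\sum_v\nabla f_v(\nu_v)(\nu_v-\mu_v)
\le\OPT+\sum_{v\in R(a)}\nabla f_v(\nu_v)-\sum_{v\in R(b)}\nabla f_v(\nu_v).
\end{equation}
Each of the last two sums has the form $\nabla f_p(\sigma_p)+\nabla f_p^j(\nu_p^j)$. Bounding the first by its maximum over $p,j$ and the second by its minimum proves the stated inequality.

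The algorithm solves $n+1$ linear programs with $n+3|E|$ variables each. An optimal vertex of a bounded rational linear program can be found, or infeasibility detected, in polynomial time~\cite{Sch}. So the algorithm runs in polynomial time.
\end{proof}

\section{Extension to Laminar Groups}\label{sec:laminar}

We make two changes to the network.
\begin{enumerate}
\item If group $j$ has parent $j'$ in the forest, the parent of $p^j$ is $p^{j'}$. If $j$ is a root, the parent of $p^j$ remains $p$.
\item An edge $(i,p)$ gives the arc $(i,p^j)$, where $j$ is the lowest group in the forest that contains $i$.
\end{enumerate}
The route from $p^j$ to $t$ now passes through the load nodes $R(p^j)=\{p^{j'}:j'\in K(j)\}\cup\{p\}$. There are at most $n+(d+2)|E|$ arcs.

\begin{proof}[Proof of Theorem~\ref{thm:laminar}]
Arcs of different kinds still meet only at group nodes. For any matching, $\nu_v$ still counts the matched edges whose arcs enter $v$ or one of its descendants. These are the only properties of the groups used in deriving~\eqref{eq:final}, so that inequality holds here too. Its last two sums now have the form $D_p^j$, which proves the first bound.

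The set $K(j)$ is nonempty and has at most one group at each level. If the group terms are nonnegative, then $D_p^j$ lies between the two bracketed expressions for $p$ in~\eqref{eq:oldlaminar}. This proves the second bound.
\end{proof}

To see that~\eqref{eq:oldlaminar} needs a sign assumption, take one platform adjacent to two items. Let $I_1=\{1\}$, $I_2=\{1,2\}$, $f_p=0$ and $f_p^1(x)=f_p^2(x)=-x$. The right side of~\eqref{eq:oldlaminar} is then $\OPT-1$, which no matching of utility at least $\ell$ attains.

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
With equal utilities, the utility of a flow depends only on its value, so every cycle vector has utility $0$. By Lemma~\ref{lem:cycle}, the vertex $x$ is integral. Hence $a=b$, and~\eqref{eq:final} gives $\cC(M)\le\OPT$.
\end{proof}

\section{Why the Whole Cycle Cannot Be Flipped}\label{sec:example}

Lemma~4.5 of~\cite{PSLN} asserts that an optimal solution of the relaxation has at most two fractional paths. The proof of Lemma~4.6 there moves to the neighboring integral flow of higher utility, which is $y_0+z$ in our notation. The following instance shows that the assertion is false and that this flow can cost too much.

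Take $n\ge5$ items $i\in\mathbb{Z}_n$, each in a group of its own, and platforms $p_i$ for $i\in\mathbb{Z}_n$. Item $i$ can \emph{stay} at $p_i$ with utility $1$, or \emph{move} to $p_{i+1}$ with utility $2$. Its group has cost function $x$ at $p_{i+1}$ and $0$ elsewhere. Every platform has cost function $\max(0,x-1)$, and $\ell=n+1$.

Consider a fractional flow of any value that respects the capacities and has utility at least $\ell$. Let $\beta_i$ be the fraction of item $i$ that moves. The utility is at most $n+\sum_i\beta_i$, so $\sum_i\beta_i\ge1$ and the cost is at least $1$. Cost $1$ requires that $\sum_i\beta_i=1$, that every item is fully assigned, and that every platform has load $1$. The load of $p_i$ is then $1-\beta_i+\beta_{i-1}$, so the unique optimum has $\beta_i=1/n$ for all $i$. All $2n$ arcs from items to group nodes are fractional, and an $s$--$t$ path contains only one of them.

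In $y_0$ every item stays. In $y_0+z$ every item moves, at total cost $n$. Moving one item is feasible and costs $2$, so $\OPT\le2$. All marginal costs lie in $[0,1]$, so the bound of Theorem~\ref{thm:disjoint} is at most $4<n$, whatever loads are used to evaluate it. Algorithm~\ref{alg} stops after the first piece of the cycle and moves one item.

\section{Limitations and Future Work}

Like the network of~\cite{PSLN}, ours needs finite costs, so a function such as $-\log x$ must first be given a finite value at $0$ that preserves convexity. The argument says nothing about groups that overlap arbitrarily, for which~\cite{PSLN} gives a hardness result. We have also not tried to optimize the running time. It would be useful to choose the matching size without solving $n+1$ linear programs.

\end{document}
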